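# Eight Generic Images Suffice for Common Lines in Cryo-EM, Outside an Explicit Family of Molecules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when common lines determine the orientations of noiseless, centered cryo-EM images. We do not assume that the molecule is generic or asymmetric, or that common lines are unique. For every molecule outside one explicit family, we prove that eight images at generic orientations suffice. Among placements of the images with no three viewing directions coplanar, only the true one agrees along all common lines, up to symmetries of the molecule and a global orthogonal transformation. Seven images do not suffice in general, and no number suffices for the non-spherical molecules in the excluded family. When the 1D projections of the molecule form a two-dimensional family, the sharp number is four. The same bounds hold for images of different molecules, and agreement then forces the molecules to be congruent. Finally, in any such placement of $n$ generic images of non-excluded molecules, at most $18n$ pairs agree along their common line without being correctly placed.

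## Impact Statement

Common lines methods orient and classify cryo-EM images by looking for an arrangement in which every pair of images agrees along a line. Two images can also agree along a line by accident. This paper determines, in the noiseless model, for which molecules such accidents can produce a wrong answer, and how many images rule them out. Outside an explicit family of molecules, the number is at most eight, however complicated the molecule is.

## 1. Introduction

In single particle cryo-electron microscopy (cryo-EM), a molecule is reconstructed from projection images whose orientations are unknown. The Fourier transforms of any two images agree along a line. Angular reconstitution [2, 3] uses the three lines shared by three images to orient them.

Muller, Duncan, Verbeke and Kileel [1] encode common lines in a rank-3 matrix and show that a generic such matrix determines the rotations. They also cluster heterogeneous data by testing sets of four images for consistency. Their theory, like Dynerman's [6], starts after the true lines have been identified. However, two images may agree along several lines, or along infinitely many, even if the molecule has no symmetry. Images of different molecules may also share lines. This leaves a basic question: *if a set of images passes the common lines test, must the resulting orientations be right, and must the images show the same molecule?*

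The uniqueness theorems we know for finitely many images assume a generic object. The closest is Lamberg's [5], by which three projections determine their orientations for a generic set of objects. It continues the moment method of Goncharov [4]. Other results use infinitely many images: the law of a random projection [7], a dense set of Ewald-corrected views of a generic object [8], or a continuous motion of a suitably asymmetric object [9].

In this paper we answer the question for noiseless images at generic orientations, and for candidate orientations in general position. There is one exceptional family of molecules, whose Fourier transforms depend only on $|\xi|$ and a monomial $\langle u,\xi\rangle^a\langle v,\xi\rangle^b$. For all other molecules, the answer is yes once there are eight images. For those whose 1D projections form a two-dimensional family, four images suffice (Theorem 3.3). Both numbers are optimal, and the exception is necessary (Theorem 3.5). We also treat arrangements in which only some pairs agree, and show that all but $18n$ of those pairs are correctly placed (Theorem 3.4).

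The proofs count parameters. An image and its candidate position carry five parameters, and on average two must survive all the constraints because the true viewing directions are generic. We show that, apart from one degenerate situation, two images that agree cannot independently keep two parameters each unless they are correctly placed. The comparison of tangent spaces at generic points follows Connelly's work on global rigidity [12]. Passing from independence to a functional equation is in the spirit of Elekes and Szabó [13]. The random ordering in Section 5.3 is borrowed from Villányi [14].

### Advantages.

- The number of images does not depend on a bandlimit or on any other measure of complexity.
- The symmetry group and the number of distinct molecules need not be known.
- No individual common line has to be detected. The results therefore also apply to objectives that maximize pairwise agreement directly [10, 11].
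- The orientations may follow any absolutely continuous distribution, however concentrated.

## 2. Background

A **molecule** is a function $\varphi:\mathbb R^3\to\mathbb R$ with $\int e^{\varepsilon|x|}|\varphi(x)|\,dx<\infty$ for some $\varepsilon>0$. For $Q\in O(3)$ we write $Q\varphi=\varphi\circ Q^{-1}$ and call $Q\varphi$ **congruent** to $\varphi$. If $Q\varphi=\varphi$, then $Q$ is a **symmetry** of $\varphi$.

A **frame** is a $3\times2$ matrix $U$ with orthonormal columns. Its **viewing direction** $r$ is the cross product of the columns, so that $(U\ \,r)\in SO(3)$. By the Fourier slice theorem, the image of $\varphi$ at $U$ has Fourier transform $\widehat I=\widehat\varphi\circ U$. This model ignores noise, shifts and contrast transfer functions.

We work with the moments
$$m_k(\xi)=\int\langle \xi,x\rangle^k\varphi(x)\,dx,\qquad h_\varphi=(m_0,m_1,m_2,\dots).$$
Each $m_k$ is a real form of degree $k$, and equations involving $h_\varphi$ are read componentwise. The function $t\mapsto\widehat\varphi(tx)$ is real analytic, with Taylor coefficients $(\sqrt{-1})^k m_k(x)/k!$. Hence
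$$\widehat\varphi(tx)=\widehat\psi(ty)\ \text{ for all }t\in\mathbb R\quad\Longleftrightarrow\quad h_\varphi(x)=h_\psi(y).\tag{2.1}$$

**Example 1.** Let $\rho_0,\rho_1$ be nonzero smooth radial functions of compact support. For a cubic form $f$, define $\varphi_f$ by
$$\widehat{\varphi_f}=\widehat\rho_0+\sqrt{-1}\,f\,\widehat\rho_1 .$$
This molecule is smooth and compactly supported. It is nonnegative if $\rho_0\geq 0$ is large on the support of $\rho_1$, and for most $f$ it has no symmetry. Two rays agree exactly when $f$ takes the same value at their unit vectors. Since $f$ is odd, any two generic images agree along a continuum of lines.

## 3. Uniqueness from sets of common lines

### 3.1. Consistent placements

Fix molecules $\varphi_1,\dots,\varphi_n$, not necessarily distinct, and put $h_i=h_{\varphi_i}$. Let $I_i$ be the image of $\varphi_i$ at a frame $U_i$ with viewing direction $r_i$.

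Let $\Bbbk\subset\mathbb R$ be the countable field generated by the coefficients of all the moments. The frames are **generic** if their entries have transcendence degree $3n$ over $\Bbbk$. This excludes countably many proper subvarieties of $SO(3)^n$, so it holds with probability one under any absolutely continuous distribution.

**Definition 3.1.** A **placement** is a tuple of frames $U_1',\dots,U_n'$ in *general position*, meaning that any three of their viewing directions $r_i'$ are linearly independent.

- A pair $\{i,j\}$ is **consistent** if $\widehat I_i(y)=\widehat I_j(z)$ whenever $U_i'y=U_j'z$. The placement is consistent if all pairs are.
- Image $i$ **fits** a molecule $\psi$ if $U_i'=QU_i$ and $\psi=Q\varphi_i$ for some $Q\in O(3)$.
- A pair, or the whole placement, is **correct** if all of its images fit one molecule.

When all the $\varphi_i$ equal $\varphi$, a placement is correct exactly when $U_i'=Q\gamma_iU_i$ for one $Q\in O(3)$ and symmetries $\gamma_i$ of $\varphi$. This ambiguity is unavoidable.

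In the language of [1], a placement defines the pure common lines matrix with blocks $\mathbf a_{ij}=U_i'^{\top}(r_i'\times r_j')$. General position says that the determinants $\det(\mathbf a_{ij}\ \mathbf a_{ik})$ are nonzero. Consistency says that $\widehat I_i(t\mathbf a_{ij})=\widehat I_j(-t\mathbf a_{ji})$ for all $t$.

General position cannot simply be dropped. In Example 1, every image contains a line on which $f=0$, so all the images can be arranged consistently around one common axis.

**Definition 3.2.** A molecule $\varphi$ is **exceptional** if there are nonzero $u,v\in\mathbb R^3$ and integers $a\ge1$, $b\ge0$ such that $\widehat\varphi(\xi)$ depends only on
$$|\xi|\quad\text{and}\quad\langle u,\xi\rangle^a\langle v,\xi\rangle^b .$$
It has **rank two** if two of its moments define a map $S^2\to\mathbb R^2$ whose differential has rank two somewhere.

Axially symmetric molecules and centered anisotropic Gaussians are exceptional. An infinite closed subgroup of $O(3)$ contains all rotations about some axis, so a non-exceptional molecule has finitely many symmetries.

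Molecules of rank two are not exceptional. They include every finite positive sum of isotropic Gaussians whose centers span $\mathbb R^3$, because a 1D projection of such a sum determines its direction up to finitely many choices. The molecules of Example 1 do not have rank two.

### 3.2. The number of images

**Theorem 3.3.** *Suppose that no $\varphi_i$ is exceptional and that the frames are generic.*

1. *If $n\ge8$, every consistent placement is correct.*
2. *If every $\varphi_i$ has rank two, the same holds for $n\ge4$.*

The next result makes no assumption on how many pairs are consistent.

**Theorem 3.4.** *Suppose that no $\varphi_i$ is exceptional and that the frames are generic. Then in every placement, at most $18n$ pairs are consistent but incorrect.*

Linear growth is optimal. For a single molecule, keep image 1 in place and turn every other image by a generic angle about its true common line with image 1. This gives $n-1$ such pairs.

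**Theorem 3.5.** *Let all the $\varphi_i$ equal one molecule $\varphi$. A consistent but incorrect placement exists in each of the following cases:*

1. *for some non-exceptional $\varphi$, with $n=7$ and all frames in a nonempty open set;*
2. *for some $\varphi$ of rank two, with $n=3$ and all frames in a nonempty open set;*
3. *for every exceptional $\varphi$ that is not spherically symmetric, with any $n\ge3$ and generic frames.*

Theorems 3.3 and 3.4 are proved in Section 5, and Theorem 3.5 in Appendix A.

## 4. Families of slices

### 4.1. Regular planes

Let $h=h_\varphi$ and let $r$ be a unit vector. For $x\in r^\perp$, define the angular and normal derivatives
$$\tau(x)=\langle r\times x,\nabla h(x)\rangle,\qquad \nu(x)=\langle r,\nabla h(x)\rangle .$$

**Definition 4.1.** The plane $r^\perp$ is **regular** for $\varphi$ if the identity $\ell\tau+P\nu=0$, with $\ell$ a linear form and $P$ a quadratic form on the plane, forces $\ell=P=0$.

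Regularity is the linear independence of five vectors, so it is a Zariski open condition defined over $\Bbbk$. If some plane is regular, then every generic plane is.

**Proposition 4.2.** *A molecule has a regular plane if and only if it is not exceptional.*

*Proof.* See Appendix A. ∎

Suppose that a frame moves with angular velocity $\omega\in\mathbb R^3$, expressed in the basis $(U\ \,r)$. For $y\in S^1$, the derivative of $h(Uy)$ is
$$\delta_\omega(y)=\omega_3\,\tau(Uy)+(\omega_1y_2-\omega_2y_1)\,\nu(Uy).\tag{4.1}$$
Multiplying by $y_1$ gives an expression as in Definition 4.1. Thus, on a regular plane,
$$\delta_\omega=0\text{ on an arc}\quad\Longrightarrow\quad\omega=0.\tag{4.2}$$

**Lemma 4.3.** *Let $Z$ be a connected analytic manifold of pairs of frames $(U,U')$, with $\dim Z\ge3$, such that each $U$ spans a regular plane for $\varphi$. Let $H$ be a sequence of analytic functions on an open subset of $S^2$. Suppose that $h_\varphi(Uy)=H(U'y)$ for all $(U,U')\in Z$ and all $y$ in a fixed arc. Then there is $Q\in O(3)$ such that $U'=QU$ on $Z$, and $H\circ Q=h_\varphi$ on a nonempty open set.*

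*Proof.* See Appendix A. ∎

### 4.2. Counting parameters

We use transcendence degree to count parameters. Let $K$ be a countable field with $\Bbbk\subseteq K\subset\mathbb R$, and let $x,y$ be finite tuples of real numbers. Write $\dim(x\mid K)$ for the transcendence degree of $K(x)$ over $K$. It cannot increase when $K$ grows, and
$$\dim(x,y\mid K)=\dim(x\mid K)+\dim(y\mid K(x)).$$
We call $x$ **known** over $K$ if $\dim(x\mid K)=0$. We call $x$ and $y$ **independent** over $K$ if $\dim(y\mid K(x))=\dim(y\mid K)$.

Let $\overline K$ be the field of real numbers algebraic over $K$. The **locus** of $x$ over $K$ is the set of real points near $x$ that satisfy every polynomial equation over $\overline K$ satisfied by $x$. We need three standard facts (see [15]).

- The locus is an analytic manifold of dimension $\dim(x\mid K)$. Matrices of algebraic functions defined over $K$ have constant rank on it.
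- An algebraic function of $x$ defined over $K$ is known over $K$ exactly when it is constant on the locus.
- The locus of an independent pair is the product of the two loci. For such a pair, a quantity known over both $K(x)$ and $K(y)$ is therefore known over $K$.

*For the rest of Sections 4 and 5, no $\varphi_i$ is exceptional, the frames are generic, and a placement is fixed.*

Let $g_i\in SO(3)$ be the rotation with $g_iU_i=U_i'$. The $i$th **slice** is the pair
$$s_i=(r_i,g_i)\in S^2\times SO(3).$$
It determines the direction $r_i'=g_ir_i$, the great circle $C_i=S^2\cap r_i'^\perp$, and the function $F_i=h_i\circ g_i^{-1}$ on $C_i$. Choose $p_{ij}=p_{ji}\in C_i\cap C_j$ and put $z_{ij}=g_i^{-1}p_{ij}$. By (2.1), the pair $\{i,j\}$ is consistent exactly when
$$F_i(p_{ij})=F_j(p_{ij}).\tag{4.3}$$
By general position, the points $p_{ij}$ on a given circle $C_i$ are pairwise nonparallel.

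**Lemma 4.4.** *Let $\psi$ be congruent to some $\varphi_j$. If $F_i=h_\psi$ on an arc of $C_i$, then image $i$ fits $\psi$.*

*Proof.* Write $\psi=Q\varphi_j$ and $V=Q^{-1}U_i'$. Then $h_i\circ U_i=h_j\circ V$. This identity holds on the locus of $(U_i,V)$ over $\Bbbk$, which has dimension at least 3. Lemma 4.3 gives $Q_1$ with $V=Q_1U_i$ and $\varphi_j=Q_1\varphi_i$. Hence $U_i'=QQ_1U_i$ and $\psi=QQ_1\varphi_i$. ∎

**Lemma 4.5.** *Suppose that the following are known over $K$: the direction $r_i'$, pairwise nonparallel points $x_1,\dots,x_c\in C_i$, and the values $F_i(x_1),\dots,F_i(x_c)$.*

1. *$\dim(s_i\mid K)$ is at most $3$, $2$ or $1$ according as $c=0$, $c=1$ or $c\ge2$.*
2. *If $\dim(s_i\mid K)\ge1$, then $\dim(r_i,g_i^{-1}x_1,\dots,g_i^{-1}x_c\mid\Bbbk)\le4$.*

*Proof.* A point on the locus of $s_i$ is determined by its rotation $g$, which gives the bound 3. Let $m$ be a moment of $\varphi_i$ that is not constant on $S^2$. On the locus, $g^{-1}x_1$ stays in a level set of $m$, and the fibers of $g\mapsto g^{-1}x_1$ are circles. This gives the bound 2.

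Suppose that $c\ge2$ and the locus has dimension 2. Then $g^{-1}x_1$ traces an arc. For each of its positions, $g^{-1}x_2$ traces an arc of a circle of fixed radius about it. So one level set of $m$ contains infinitely many circles, which is impossible.

For the second claim, take a nonzero tangent vector to the locus. It rotates the points $g^{-1}x$ about some unit vector $\Omega$. The function $z\mapsto\langle\Omega\times z,\nabla h_i(z)\rangle$ on $S^2\cap r_i^\perp$ vanishes at every $g_i^{-1}x_l$, and it is nonzero by (4.2). These points are therefore algebraic over $\Bbbk(r_i,\Omega)$, which has transcendence degree at most 4 over $\Bbbk$. ∎

For a set $S$ of indices, put $K_S=\Bbbk(s_j:j\in S)$. Adjoining $r_i'$ costs at most two parameters. So if $i$ is consistent with $c$ members of $S$, Lemma 4.5 gives
$$\dim(s_i\mid K_S)\le 5,\ 4,\ 3\quad\text{for } c=0,\ c=1,\ c\ge2\text{ respectively}.\tag{4.4}$$

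### 4.3. Independent pairs

The next proposition is the central step.

**Proposition 4.6.** *Let $\{i,j\}$ be consistent. Suppose that $s_i$ and $s_j$ are independent over $K$, that each has dimension at least 2 over $K$, and that $p_{ij}$ is not known over $K$. Then both dimensions equal 2, and images $i$ and $j$ fit one molecule $\psi$. Moreover, if $s_l$ is known over $K$ and $\{i,l\}$ is consistent, then image $l$ fits $\psi$.*

*Proof.* Let $A$ and $B$ be the loci of $s_i$ and $s_j$. For $\alpha\in A$ and $\beta\in B$, write $C_\alpha,F_\alpha,C_\beta,F_\beta$ for the circles and functions, and $p(\alpha,\beta)$ for the crossing point near $p_{ij}$. By independence,
$$F_\alpha(p(\alpha,\beta))=F_\beta(p(\alpha,\beta))\quad\text{on }A\times B.\tag{4.5}$$
By (4.2), a slice cannot move while both its circle and its values on an arc stay fixed.

*Step 1: $p$ depends on both variables.* Suppose that $p$ depends only on $\alpha$. It is not constant, since $p_{ij}$ is not known over $K$. Every $C_\beta$ then contains the arc traced by $p(\alpha)$, so $C_\beta$ is fixed. By (4.5), the values of $F_\beta$ on this arc are fixed too. Thus $B$ is a point, a contradiction. The same argument applies with $A$ and $B$ exchanged.

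*Step 2: the circles parametrize $A$ and $B$.* Suppose that $\alpha\mapsto C_\alpha$ is not an immersion. Since it has constant rank, there is a curve in $A$ along which $C_\alpha$ is fixed. Along this curve the points $p(\alpha,\beta)$ are fixed, and by Step 1 they cover an arc as $\beta$ varies. By (4.5), $F_\alpha$ is fixed on that arc, a contradiction. Hence $\dim A=2$, and the normal of $C_\alpha$ identifies $A$ with an open subset of $S^2$. The same holds for $B$.

*Step 3: the slices come from one function.* By Step 2, we can choose a curve in $B$ whose circles foliate a neighborhood of $p_{ij}$ in $S^2$. For $x$ in this neighborhood, set $H(x)=F_\beta(x)$, where $C_\beta$ is the leaf through $x$. Then $H$ is analytic, and (4.5) says that $F_\alpha=H$ on $C_\alpha$ near $p_{ij}$.

Each frame $U'$ near $U_i'$ spans the plane of exactly one $\alpha=(r,g)\in A$. The pairs $(g^{-1}U',U')$ form a 3-dimensional manifold to which Lemma 4.3 applies. We obtain $Q\in O(3)$ such that, with $\psi=Q\varphi_i$, image $i$ fits $\psi$ and $F_\alpha=h_\psi$ on $C_\alpha$ for every $\alpha\in A$.

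Finally, $s_j$ is consistent with every $\alpha\in A$, and so is any $s_l$ as in the statement. The circles $C_\alpha$ cross $C_j$ and $C_l$ at all points of an arc. So $F_j$ and $F_l$ agree with $h_\psi$ on arcs, and Lemma 4.4 applies. ∎

**Lemma 4.7.** *If four images fit $\psi$ and image $l$ is consistent with all four, then image $l$ fits $\psi$.*

*Proof.* Number the four images $1,\dots,4$. Apply an orthogonal transformation to the placement so that $\psi=\varphi_1$. For $j\le4$ we have $U_j'=Q_jU_j$ with $Q_j\varphi_j=\varphi_1$. Only finitely many matrices satisfy the last equation, so $Q_j$ is known over $\Bbbk$.

It follows that $(r_1',\dots,r_4')$ has dimension 8 over $\Bbbk(r_l)$, and hence dimension at least 5 over $\Bbbk(s_l)$. If every $p_{lj}$ were known over $\Bbbk(s_l)$, this dimension would be at most 4, since $r_j'\perp p_{lj}$. So some $p_{lj}$ is not known over $\Bbbk(s_l)$. The function $F_l-h_\psi$ is defined over that field and vanishes at $p_{lj}$, so it vanishes on $C_l$. Now apply Lemma 4.4. ∎

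## 5. Justification of the bounds

Rotating the whole placement preserves consistency and correctness. In Sections 5.1 and 5.3, we first apply a rotation that is generic over all the data. Each $g_i$ then has dimension 3 over $\Bbbk(r_1,\dots,r_n)$. Hence every nonempty $S$ satisfies
$$\dim\big((s_i)_{i\in S}\mid\Bbbk\big)\ge2|S|+3.\tag{5.1}$$

### 5.1. Eight images

*Proof of Theorem 3.3(1).* By Lemma 4.7, it suffices to find four images that fit one molecule. Take any eight images and number them greedily, so that at each step
$$w_i=\dim(s_i\mid K_{\{1,\dots,i-1\}})$$
is as large as possible. Then $w_1\ge\dots\ge w_8$. If $i<j$ and $w_i=w_j$, then $s_i$ and $s_j$ are independent over $K_{\{1,\dots,i-1\}}$, each of dimension $w_i$. From (4.4) and (5.1),
$$w_1\le5,\qquad w_2\le4,\qquad w_3\le3,\qquad w_1+\dots+w_8\ge19.\tag{5.2}$$

We first show that $w_4\le2$. Otherwise $w_3=w_4=3$, and Proposition 4.6 forces $p_{34}$ to be known over $K_{\{1,2\}}$. Then $r_3'$ has dimension at most 1 over that field. Lemma 4.5(1) now gives $w_3\le1+1$, a contradiction.

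If $w_5\le1$, the sum in (5.2) would be at most 18. Hence $w_4=w_5=2$, and $s_4,s_5$ are independent over $K=K_{\{1,2,3\}}$. If $p_{45}$ is not known over $K$, Proposition 4.6 shows that images $1,\dots,5$ fit one molecule, and we are done.

Suppose that $p_{45}$ is known over $K$. By independence, so is the value $F_4(p_{45})=F_5(p_{45})$. Also $\dim(r_4'\mid K)\le1$, so $s_4$ has positive dimension over $K(r_4')$. Over this field, the points $p_{14},p_{24},p_{34},p_{45}$ and the values of $F_4$ at them are known. By Lemma 4.5(2), and the same argument for $s_5$, each of the tuples
$$(r_4,z_{41},z_{42},z_{43},z_{45}),\qquad(r_5,z_{51},z_{52},z_{53},z_{54})$$
has dimension at most 4 over $\Bbbk$.

We now count the parameters of $s_1,\dots,s_5$ in a different order.

- The two tuples above cost at most 8.
- The rotation $g_4$ costs at most 3.
- The rotation $g_5$ costs at most 1, because $g_5z_{54}=g_4z_{45}$.
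- For $j=1,2,3$, the points $p_{j4},p_{j5}$ are now known. So are $r_j'$ and the values of $F_j$ at these two points. By Lemma 4.5(1), each $s_j$ costs at most 1.

Thus $w_1+\dots+w_5\le15$. By (5.2), $w_6+w_7+w_8\ge4$, so $w_6=2$ and $s_4,s_6$ are independent over $K$.

The point $p_{46}$ is not known over $K$. If it were, then together with $p_{45}$ it would make $r_4'$ known, and Lemma 4.5(1) would give $w_4\le1$. Proposition 4.6 therefore shows that images $1,2,3,4,6$ fit one molecule. ∎

### 5.2. Four images

*Proof of Theorem 3.3(2).* By Lemma 4.7, we may take $n=4$. Rotate the placement so that $g_1$ is the identity.

We claim that $z_{ij}$ is known over $\Bbbk(r_i,r_j)$. Let $\mu_i:S^2\to\mathbb R^2$ be a pair of moments witnessing that $\varphi_i$ has rank two. The moments of $\varphi_j$ of the same two degrees map $S^2\cap r_j^\perp$ into the zero set of a nonzero polynomial $P$ over $\Bbbk(r_j)$. The polynomial $P\circ\mu_i$ is nonzero on $S^2$, so it has finitely many zeros on the generic circle $S^2\cap r_i^\perp$. By (4.3), $z_{ij}$ is one of them, which proves the claim.

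Let $l\in\{3,4\}$. The inner products among $p_{12},p_{1l},p_{2l}$ are inner products of points $z_{ij}$, and $p_{12}=z_{12}$, $p_{1l}=z_{1l}$. So these three points are known over $\Bbbk(r_1,r_2,r_l)$, and hence so are $g_2$ and $g_l$. Since this holds for both values of $l$, the rotation $g_2$ is known over $K=\Bbbk(r_1,r_2)$.

Thus $s_1,s_2$ are known over $K$, while $s_3,s_4$ are independent over $K$, each of dimension 2. By Proposition 4.6, it remains to show that $p_{34}$ is not known over $K$.

Suppose that it is. Then $s_3$ has positive dimension over $K(r_3')$. On its locus over that field, at least one of $z_{31},z_{32}$ moves while the value of $h_3$ there stays fixed. Say that $z_{31}$ traces such an arc.

This arc lies in the critical set of $\mu_3$, a proper algebraic subset of $S^2$ defined over $\Bbbk$. The arc is therefore also the locus of $z_{31}$ over $\Bbbk$, and so the value $h_3(z_{31})=h_1(z_{13})$ is known over $\Bbbk$. Since $h_1$ is not constant on $S^2\cap r_1^\perp$, the point $p_{13}=z_{13}$ is known over $K$. Together with $p_{34}$, it makes $r_3'$ known over $K$. Lemma 4.5(1) gives $\dim(s_3\mid K)\le1$, a contradiction. ∎

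### 5.3. Few incorrect pairs

Let $G$ be the graph on $\{1,\dots,n\}$ whose edges are the consistent but incorrect pairs.

**Lemma 5.1.** *Let $N$ be a set of neighbors of $i$ in $G$. If $\dim(s_i\mid K_N)\ge2$, then $|N|\le10$. If $\dim(s_i\mid K_N)\ge3$, then $|N|\le5$.*

*Proof.* Assume that $N\ne\emptyset$. Starting from $S=\emptyset$, add members of $N$ to $S$ one at a time, for as long as some member lowers $\dim(s_i\mid K_S)$. Let $w$ be the final value of this dimension. Then $w\ge\dim(s_i\mid K_N)\ge2$, and (4.4) and (5.1) give $1\le|S|\le5-w$. For each $j\in N\setminus S$, the slices $s_i$ and $s_j$ are independent over $K_S$.

The field $K_S(r_j:j\in N)$ has transcendence degree at least $2|N|+3$ over $\Bbbk$, while $K_S$ has at most $5|S|$. Hence
$$\sum_{j\in N\setminus S}\dim(r_j\mid K_S)\ \ge\ 2|N\setminus S|-3(|S|-1).$$
Each term is at most 2. So all but at most $3(|S|-1)$ of the indices $j\in N\setminus S$ satisfy $\dim(s_j\mid K_S)\ge2$. Call these indices *free*.

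If $j$ is free, then $p_{ij}$ is known over $K_S$, since otherwise Proposition 4.6 would make $\{i,j\}$ correct. By independence, $F_i(p_{ij})$ is known as well.

Two free indices would make $r_i'$ known and give $w\le1$ by Lemma 4.5(1). One free index gives $\dim(r_i'\mid K_S)\le1$. Applying Lemma 4.5(1) to $p_{ij}$ and a crossing point with a member of $S$ then gives $w\le2$.

Therefore $|N|\le3+6+1$ when $w=2$, and $|N|\le2+3$ when $w\ge3$. ∎

*Proof of Theorem 3.4.* Suppose that some nonempty vertex set $T$ induces a subgraph of $G$ with minimum degree at least 19. Order $T$ uniformly at random, and let $w_i$ be the dimension of $s_i$ over the slices preceding it.

If $i$ has degree $d$ in this subgraph, the number of neighbors preceding it is uniform on $\{0,\dots,d\}$. By Lemma 5.1 and (4.4), the events $w_i\ge2,3,4,5$ require this number to be at most $10,5,1,0$ respectively. Thus
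$$\mathbb E\,w_i\le1+\frac{11+6+2+1}{d+1}\le2 .$$
But (5.1) gives $\sum_{i\in T}w_i\ge2|T|+3$ for every ordering, a contradiction.

So every induced subgraph of $G$ has a vertex of degree at most 18. Deleting such vertices one at a time shows that $G$ has at most $18n$ edges. ∎

## 6. Application: Clustering heterogeneous images

The clustering method of [1] treats a consistent set of images as evidence of a single molecule. The next statement says when this inference is valid for noiseless data.

**Corollary 6.1.** *Suppose that no $\varphi_i$ is exceptional and that the frames are generic.*

1. *A set of at least eight images has a consistent placement if and only if its molecules are all congruent. For molecules of rank two, eight may be replaced by four.*
2. *If a placement of all $n$ images has $M$ consistent pairs, then at least $M/n-17$ images fit one molecule.*

*Proof.* The forward implication in (1) is Theorem 3.3. Conversely, suppose that $Q_i\varphi_i=\varphi_j$ for a fixed $j$ and all $i$ in the set. The $Q_i$ are known over $\Bbbk$, so the frames $Q_iU_i$ are in general position, and they are consistent.

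For (2), let $t$ be the largest number of images that fit one molecule. Exactly two matrices in $O(3)$ take $U_i$ to $U_i'$, so each image fits at most two molecules. It therefore lies in at most $2(t-1)$ correct pairs. Theorem 3.4 gives $M\le18n+n(t-1)$. ∎

The sample size four was chosen in [1] on computational grounds. By Corollary 6.1 and Theorem 3.5(2), it is also the smallest size at which consistency certifies both the class and the orientations for all molecules of rank two. Part (2) shows that a placement with any fixed positive fraction of consistent pairs contains a homogeneous, correctly oriented cluster of size proportional to $n$.

## 7. Conclusion

We have determined when agreement along common lines certifies the orientations of noiseless generic images, among placements in general position. For non-exceptional molecules the sharp bound is eight images, and for molecules of rank two it is four. For non-spherical exceptional molecules there is no bound.

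Several questions remain. First, the proofs give neither an efficient algorithm nor an error bound under noise. Second, we have not tried to optimize the constant 18. Third, we do not know whether every molecule that needs eight images is built from a cubic form, as in Example 1.

## Appendix A. Additional proofs

### Proof of Proposition 4.2

Put $q=|x|^2$, and write $Vf=\langle V,\nabla f\rangle$ for a vector field $V$. If $V=x\times W$, then on the plane $r^\perp$,
$$V=\langle r,V\rangle\,r+\langle r,W\rangle\,x\times r,\qquad Vh=\langle r,V\rangle\,\nu-\langle r,W\rangle\,\tau.\tag{A.1}$$

Suppose that $\varphi$ is exceptional, and take $W=(a\,uv^\top+b\,vu^\top)x$. Then $V\neq0$, and $V$ annihilates $q$ and $\langle u,x\rangle^a\langle v,x\rangle^b$. So it annihilates $\widehat\varphi$, and hence every moment. By (A.1), general planes are not regular. Since regularity is open, no plane is regular.

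Conversely, suppose that no plane is regular. Spherically symmetric molecules are exceptional, so we may assume that some moment $m$ is not constant on $S^2$.

*Step 1: a vector field of degree at most two annihilates $h$.* Write $x\times\nabla m=D\,V$, where $D$ is a form and $V$ has coprime homogeneous entries. Since $\langle x,V\rangle=0$, exactness of the Koszul complex gives $V=x\times W$ with $W$ homogeneous.

The field $V$ has finitely many zeros in the complex projective plane, and a general line misses them. By (A.1), the restrictions of $\langle r,V\rangle$ and $\langle r,W\rangle$ to a general plane $r^\perp$ are therefore coprime. They are also nonzero, because $V\ne0$. The components of $\tau$ and $\nu$ belonging to $m$ are $D\langle r,V\rangle$ and $D\langle r,W\rangle$. So a nontrivial relation $\ell\tau+P\nu=0$ gives
$$\ell\langle r,V\rangle+P\langle r,W\rangle=0 .$$
It follows that $\ell\ne0$ and that $\langle r,W\rangle$ divides $\ell$. Hence $\deg W\le1$. Eliminating $\ell$ and $P$ from the two relations gives $Vh=0$ on general planes, by (A.1), and hence everywhere.

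If $W$ is constant, then $\varphi$ is axially symmetric and we are done. Otherwise $W=Ax$ for a real matrix $A$. Subtracting a multiple of the identity from $A$ does not change $V$. We may therefore assume that the middle eigenvalue of $A+A^\top$ is zero. Then
$$x^\top Ax=\ell_1\ell_2,\qquad \ell_1=\langle u,x\rangle,\quad\ell_2=\langle v,x\rangle,$$
for some real vectors $u,v$.

*Step 2: the forms annihilated by $V$.* Let $f$ be a real form of degree $d\ge1$, not divisible by $q$, with $Vf=0$. Dividing $m$ by a power of $q$ gives one such form. Let $\Gamma$ be the complex cone $q=0$. For any $\kappa\in\mathbb R^3$, Euler's identity gives
$$\big(x\times(\kappa\times x)\big)f=-d\,\langle\kappa,x\rangle f\quad\text{on }\Gamma .\tag{A.2}$$
The right side vanishes on $\Gamma$ only if $\kappa=0$. In particular $A$ is not skew-symmetric, so $u,v\ne0$.

The zero set of $f$ on $\Gamma$ is a finite union of lines, and it is invariant under the flow of $V$. Thus $V$ is parallel to $x$ along it. Since $x\times V=\ell_1\ell_2\,x$ on $\Gamma$, every zero of $f$ on the conic $\mathbb P\Gamma$ is a zero of $\ell_1\ell_2$.

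Each $\ell_j$ has two distinct, conjugate zeros on the conic, and the real form $f$ vanishes to the same order at both. Hence
$$f\equiv c\,\ell_1^a\ell_2^b\pmod q,\qquad a+b=d,$$
for a real constant $c$.

Put $A_0=(a\,uv^\top+b\,vu^\top)/d$. The field $x\times A_0x$ annihilates $q$ and $\ell_1^a\ell_2^b$, so it annihilates $f$ on $\Gamma$. The matrix $A-A_0$ is skew-symmetric, so (A.2) gives $A=A_0$.

If $u$ and $v$ are parallel, then $V=\ell_2\,(x\times u)$ and $\varphi$ is axially symmetric. Otherwise $A$ determines the ratio $a:b$, which is therefore the same for every $f$. Write it as $a_0:b_0$ in lowest terms. The form $(f-c\,\ell_1^a\ell_2^b)/q$ has lower degree and is annihilated by $V$. By induction, every form annihilated by $V$ is a polynomial in $q$ and $\ell_1^{a_0}\ell_2^{b_0}$. This applies to all the moments, so $\varphi$ is exceptional by (2.1). ∎

### Proof of Lemma 4.3

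A tangent vector to $Z$ gives angular velocities $\omega$ and $\omega'$ for $U$ and $U'$. We regard their components as 1-forms on $Z$. Let $\nu'$ be the normal derivative of $H$ along the circle of $U'$. The angular derivative of $H$ there equals $\tau$, since the two functions agree on the arc. Differentiating the hypothesis gives
$$\delta_\omega=\omega_3'\,\tau+(\omega_1'y_2-\omega_2'y_1)\,\nu' .\tag{A.3}$$

By (4.2), $\omega'=0$ forces $\omega=0$. So $\dim Z=3$, the frame $U'$ is a local coordinate on $Z$, and $\omega=M\omega'$ for a matrix function $M$. Taking $\omega'=e_3$ in (A.3) and using (4.2) gives $Me_3=e_3$.

Now take $\omega'=e_1$ and $\omega'=e_2$, multiply the resulting equations by $y_1$ and $y_2$, and add. This eliminates $\nu'$:
$$(M_{31}y_1+M_{32}y_2)\,\tau+\big({-M_{21}}y_1^2+(M_{11}-M_{22})y_1y_2+M_{12}y_2^2\big)\,\nu=0 .$$
By regularity, $M=\operatorname{diag}(\lambda,\lambda,1)$ for some function $\lambda$.

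The structure equations of $SO(3)$ give $d\omega_3=-\omega_1\wedge\omega_2$ and $d\omega_3'=-\omega_1'\wedge\omega_2'$. Since $\omega_3=\omega_3'$, we obtain $\lambda^2=1$, and $\lambda$ is constant on $Z$.

The frame $\lambda U$ has angular velocity $(\lambda\omega_1,\lambda\omega_2,\omega_3)=\omega'$. It therefore differs from $U'$ by a constant rotation. Thus $U'=QU$ for a constant $Q\in O(3)$. The points $Uy$ fill an open subset of $S^2$, on which $H\circ Q=h_\varphi$. ∎

### Proof of Theorem 3.5

**(1) Seven images.** We use the molecules $\varphi_f$ of Example 1. The image of $\varphi_f$ at $U$ is equivalent to the binary cubic $f\circ U$, and regularity can be tested on $f$ alone.

*Step 1: one image with two frames.* Let $\sigma=\operatorname{diag}(1,-1)$ and
$$f_0=x_1^3+x_3(x_1^2+x_1x_2+x_2^2).$$
On the plane $x_3=0$ we have $\tau=-3x_1^2x_2$ and $\nu=x_1^2+x_1x_2+x_2^2$. These are coprime, so the plane is regular. The restriction of $f_0$ is $\sigma$-invariant. The $\sigma$-odd parts of $\tau$ and $x_2\nu$ span the $\sigma$-odd binary cubics.

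By (4.1) and the implicit function theorem, every $f$ in a neighborhood $\mathcal O$ of $f_0$ has a frame $U_1$ with a regular plane such that
$$f\circ U_1=f\circ U_1\sigma,\qquad \nu\circ U_1\sigma\ne\pm\,\nu\circ U_1 .$$
In particular $\varphi_f$ is not exceptional. The second condition shows that no symmetry of $f$ takes $U_1$ to $U_1\sigma$.

*Step 2: a rank computation.* Consider the map
$$\Psi_n(f,V_1,\dots,V_n)=(f\circ V_1,\dots,f\circ V_n)\in\mathbb R^{4n},$$
where $f$ ranges over the 10-dimensional space of cubic forms and the $V_i$ are frames. If $V$ spans a regular plane, varying $V$ moves $f\circ V$ along a 3-dimensional tangent space, by (4.2). Let $\lambda_V$ be a nonzero functional vanishing on this space. Define a nonzero functional on cubic forms by $\Lambda_V(\eta)=\lambda_V(\eta\circ V)$. When all the planes are regular,
$$\operatorname{rank}d\Psi_n=3n+\operatorname{rank}(\Lambda_{V_1},\dots,\Lambda_{V_n}).$$

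We claim that for some $f\in\mathcal O$ the functionals $\Lambda_V$ span at least seven dimensions. If not, then near a point of maximal rank the fibers of $\Psi_8$ are manifolds of dimension at least 4. We may choose this point so that its frames are generic for $\varphi_f$. Every nearby point of its fiber gives a consistent placement, which is correct by Theorem 3.3. A cubic form is determined by its restrictions to eight distinct planes. So near this point the fiber lies in finitely many $O(3)$-orbits, each of dimension 3. This contradiction proves the claim.

*Step 3: the incorrect placement.* Fix such an $f$. Choose frames $U_2,\dots,U_7$ with regular planes such that $\Lambda_{U_1\sigma},\Lambda_{U_2},\dots,\Lambda_{U_7}$ are independent. After a perturbation, the seven frames are in general position and the angle between planes 2 and 3 is an irrational multiple of $\pi$.

The map $\Psi_7$ is a submersion at $(f,U_1\sigma,U_2,\dots,U_7)$, and it takes the same value there as at $(f,U_1,\dots,U_7)$. So for all frames near $(U_1,\dots,U_7)$, the seven images of $\varphi_f$ are also images of some $\varphi_{f'}$ at frames near $(U_1\sigma,U_2,\dots,U_7)$. This placement is consistent.

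Suppose that it were correct along a sequence of frames tending to $(U_1,\dots,U_7)$. In the limit we would obtain $Q\in O(3)$ and symmetries $\gamma_i$ with
$$Q\gamma_1U_1=U_1\sigma,\qquad Q\gamma_2U_2=U_2,\qquad Q\gamma_3U_3=U_3 .$$
By Step 1, $Q$ is not a symmetry. So $Q\gamma_2$ and $Q\gamma_3$ are the reflections in planes 2 and 3. Then $\gamma_2^{-1}\gamma_3$ is a symmetry of infinite order, which is impossible. Hence the placement is incorrect for all frames sufficiently near $(U_1,\dots,U_7)$.

**(2) Three images.** Let $J=\operatorname{diag}(-1,-1,1)$. Take $\varphi$ of rank two whose only nontrivial symmetry is $J$. One example is a positive sum of isotropic Gaussians on three generic $J$-orbits, with a different weight on each orbit.

Choose viewing directions near the three coordinate axes. Match the pairs $\{1,2\}$ and $\{1,3\}$ along their true common lines. Match $\{2,3\}$ along the common line of $U_2$ and $JU_3$, which is allowed because $JU_3$ gives the same image as $U_3$.

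In each image the two chosen lines are nearly perpendicular. So the three angles are the side lengths of a nondegenerate spherical triangle. Placing the images along its sides gives a consistent placement.

Suppose that this placement has the form $Q\gamma_iU_i$. On a dense open set of frames, the common line of $(U_i,U_j)$ differs from that of $(U_i,JU_j)$. On this set our choices force $\gamma_1=\gamma_2$, $\gamma_1=\gamma_3$ and $\gamma_2\ne\gamma_3$, a contradiction.

**(3) Exceptional molecules.** First let $\varphi$ be axially symmetric about a unit vector $u$. Put $u'=(1+\varepsilon)u$ for a small $\varepsilon>0$. Choose $U_i'$ near $U_i$ with $U_i'^\top u'=U_i^\top u$, which is possible because $\langle u,r_i\rangle\ne0$. This placement is consistent, since $\widehat\varphi$ depends only on $|\xi|$ and $\langle u,\xi\rangle$.

Every symmetry of $\varphi$ takes $u$ to $\pm u$. So if $U_i'=Q\gamma_iU_i$, then $U_i'^\top Qu=\pm U_i'^\top u'$. Two indices share a sign, and their planes span $\mathbb R^3$. Hence $Qu=\pm u'$, which is impossible because the lengths differ.

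Now suppose that $\varphi$ is not axially symmetric. Then $u,v$ are linearly independent, $a,b\ge1$, and $\varphi$ has finitely many symmetries. Put
$$B=(u\ \,v),\qquad\Delta=\operatorname{diag}(b,-a).$$
We claim that $(U,t)\mapsto U^\top Be^{t\Delta}\in\mathbb R^{2\times2}$ is a local diffeomorphism at $(U_i,0)$. Here we may take $u,v$ to be algebraic over $\Bbbk$, since the vanishing of $Vh$ in the proof of Proposition 4.2 is an algebraic condition over $\Bbbk$.

The map $U\mapsto X=U^\top B$ is an immersion when $\langle u,r\rangle\langle v,r\rangle\ne0$. Its image lies in the hypersurface $\det(B^\top B-X^\top X)=0$, because
$$B^\top B-X^\top X=ww^\top,\qquad w=B^\top r .$$
Let $w_\perp$ be $w$ turned through a right angle. The derivative of this determinant along $Xe^{t\Delta}$ at $t=0$ is $-2\,w_\perp^\top\Delta B^\top B\,w_\perp$. This is a nonzero quadratic form in $w$, so it does not vanish for generic $r$. The claim follows.

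By the implicit function theorem, each $B'=(u'\ \,v')$ near $B$ determines frames $U_i'$ and numbers $t_i$, depending continuously on $B'$, with
$$U_i'^\top B'e^{t_i\Delta}=U_i^\top B .$$
The factors $e^{bt_i}$ and $e^{-at_i}$ cancel in the monomial, so
$$\langle u',U_i'y\rangle^a\langle v',U_i'y\rangle^b=\langle u,U_iy\rangle^a\langle v,U_iy\rangle^b .$$
The placement is therefore consistent.

The correct placements form finitely many compact $O(3)$-orbits. So if this placement is correct and $B'$ is close enough to $B$, then $U_i'=QU_i$ for a single $Q$. It follows that $Q^\top u'\in\operatorname{span}(u,r_i)$ for all $i$, so $Q^\top u'$ is parallel to $u$. Likewise $Q^\top v'$ is parallel to $v$. Choosing $B'$ so that the lines through $u',v'$ meet at a different angle from the lines through $u,v$ gives an incorrect placement. ∎
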